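# ON LONG-RUN PERFORMANCE AND OPTIMIZATION OF STOCHASTIC MIN-MAX NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks whose $d$ event times are updated in each period by fixed formulas composed of maxima, minima and additions of random delays. The delay vectors of different periods are independent, identically distributed and square integrable. No stability, irreducibility, regeneration or convexity is assumed. We prove that during $N$ periods the expected deviation of the event times from linear growth is at most
$$C\big(dA+\sigma\sqrt{dN(1+\ln d)}\big).$$
Here $A$ bounds the nominal delays, $\sigma$ measures their random variation, and $C$ is an absolute constant. A balanced line attains this order up to the logarithmic factor. The same construction gives a Kingman-type bound on mean delays under renewal input below capacity. The long-run cycle time may fail to be generalized differentiable. Nevertheless, if the delays are Lipschitzian in the decision variables, mollifier gradients find its approximately stationary points on a convex compact set after polynomially many simulated periods.

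## 1 Introduction

A production line or a communication system is designed to operate for a very long time, but it can be simulated only for a limited time. Any optimization by simulation therefore rests on a belief that a finite run says something about the long run. This belief is hardest to justify for good designs. Optimization tends to equalize the capacities of competing parts, and a balanced system forgets its initial state slowly or never.

Ermoliev and Norkin [7], following Krivulin, describe event times in queuing networks by means of *max*, *min* and sums. They observe that finite-horizon indicators are then generalized differentiable, and they propose generalized and mollifier gradients as a nonsmooth form of perturbation analysis. We ask whether this program extends to the long-run time per period, called the cycle time.

The existence of the cycle time is known. See Baccelli, Cohen, Olsder and Quadrat [3] for max-plus systems, Jean-Marie and Olsder [16] and Vincent [24] for more general recursions, and especially the multiplicative ergodic theorem of Bousch and Mairesse [6]. Existence does not tell us how long to simulate. Merlet [21] proves a central limit theorem under a memory loss property, which excludes even two balanced devices in series with an unlimited buffer. Krivulin [19] gives bounds for acyclic fork-join networks. Convexity permits passage to the limit in subgradients (Hu [15], Robinson [22]), but it is lost once minima occur together with maxima. For deterministic min-max recursions, Zwick and Paterson [25] bound the transient by a multiple of $dA$.

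Our main result, Theorem 3.1, is a stochastic counterpart of this last bound. It applies to fixed min-max formulas with independent, identically distributed, square integrable delay vectors. The bound depends only on $d$, $A$, $\sigma$ and the run length. Up to a factor $\sqrt{1+\ln d}$, no network of this class settles more slowly than a balanced line. To our knowledge, no convergence rate was previously available for the whole class.

There are three consequences. The cycle time can be estimated to a given additive accuracy by a run of polynomial length. Mean delays in the corresponding open networks grow at most inversely with the spare capacity. Finally, for Lipschitzian delays, approximately stationary points of the cycle time can be found with polynomial effort, although the calculus of generalized gradients may fail in the limit.

The proof belongs to a known line of argument in which bounds on random fluctuations yield bounds on bias. See Alexander [1], Armstrong, Cardaliaguet and Souganidis [2], who also use discounted equations, and Garnier and Ziliotto [10], who treat games. In those settings all positions are statistically alike. The parts of a network may instead move at different speeds, and their grouping is not known in advance. We handle this by discounting the fluctuations and the mean at two different rates, and then shortening the large gaps between the mean event times. The latter step uses a form of the finite range property of [6].

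Section 2 describes the networks. Section 3 states the performance bounds and shows their sharpness. Section 4 treats optimization, and Section 5 lists remaining questions. The longer proofs are collected in the Appendix.

## 2 Stochastic Min-Max Networks

Throughout, $\|\cdot\|$ is the maximum norm, $|\cdot|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)$ and $\ell=1+\ln d$. The letter $C$ denotes absolute constants, possibly different in different places.

### 2.1 The basic recursion

Let $\mathcal E$ be a finite set, and attach an index $j(e)\in\{1,\dots,d\}$ to each $e\in\mathcal E$. For each $i$, let $\mathcal S_i$ be a nonempty family of nonempty subsets of $\mathcal E$. For $y\in R^d$ and $\tau\in R^{\mathcal E}$ put
$$f_i(y,\tau)=\max_{S\in\mathcal S_i}\ \min_{e\in S}\ \big(y_{j(e)}+\tau_e\big),\qquad i=1,\dots,d. \tag{1}$$
By distributivity, any expression obtained from $y_1,\dots,y_d$ by maxima, minima and additions of service times has this form. Each delay $\tau_e$ is then a sum of service times. The expansion need not be carried out in a simulation, and the size of $\mathcal E$ does not enter our bounds.

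The event times are defined by
$$y(0)=0,\qquad y(k)=f(y(k-1),\tau(k)),\quad k=1,2,\dots \tag{2}$$

**Assumption 2.1** *The vectors $\tau(k)$ are independent and identically distributed. For some deterministic $a\in R^{\mathcal E}$,*
$$\|a\|\le A,\qquad \mathbf E\|\tau(1)-a\|^2\le\sigma^2 .$$

The components of one vector $\tau(k)$ may be dependent, discrete or degenerate.

The map $f$ is nondecreasing in $y$. It satisfies $f(0,0)=0$, $f(y+c\mathbf 1,\tau)=f(y,\tau)+c\mathbf 1$ and
$$\|f(y,\tau)-f(y',\tau')\|\le\|y-y'\|+\|\tau-\tau'\|. \tag{3}$$

### 2.2 Assembly and blocking

Suppose device $i$ must wait for its own preceding operation, for parts from suppliers $p$, and for free places in front of receivers $s$. Its completion times satisfy
$$\gamma_i(k)=\max\Big\{\gamma_i(k-1),\ \max_p\gamma_p(k-n_{pi}),\ \max_s\gamma_s(k-b_{is})\Big\}+\tau_i(k),$$
where $n_{pi}$ and $b_{is}$ count the initial parts and free places. If no circuit has all lags equal to zero, this is a recursion (2) whose state lists the recent values of the $\gamma_i$. Only maxima occur, so the event times are convex in the delays.

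### 2.3 Parallel devices and redundancy

Consider $c$ identical devices serving messages in order of arrival. Let $v_1(k)\le\dots\le v_c(k)$ be the times at which they become free after $k$ assignments. If message $k$ arrives at time $U_k$, then $v(k)$ is the increasing rearrangement of
$$\big(\max\{v_1(k-1),U_k\}+\tau(k),\ v_2(k-1),\dots,v_c(k-1)\big)$$
(Kiefer and Wolfowitz [17]). Order statistics are min-max expressions. For $k\ge c$, the number $v_1(k)$ is the time of departure number $k-c+1$, so such stations can be connected in series.

A node that proceeds after receiving any $r$ of $m$ replies is also described by an order statistic. In both cases convexity is in general lost.

### 2.4 Limits of the model

The formulas (1) must be the same in all periods. Thus random routing is not covered, nor is every network considered in [7].

Some restriction of this kind is necessary. Let $y_2(k)=k$, and let $y_1(k)$ equal $y_2(k-1)$ with probability $p$ and $y_1(k-1)$ otherwise. Then $y_1$ has long-run rate one, but it remains zero for a time of order $1/p$. No bound in terms of the dimension and the delays alone is possible.

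## 3 Long-Run Performance

### 3.1 A uniform estimate

For $\varepsilon>0$ denote
$$R(\varepsilon)=A+\sigma^2\ell/\varepsilon .$$

**Theorem 3.1** *Under Assumption 2.1, $y(k)/k$ converges almost surely to a deterministic vector $\chi$. For every $N\ge1$,*
$$\mathbf E\max_{k\le N}\|y(k)-k\chi\|\le C\big(dA+\sigma\sqrt{dN\ell}\,\big). \tag{4}$$
*Moreover, for $0<\varepsilon\le A+\sigma$,*
$$\mathbf E\sup_{k\ge0}\big(\|y(k)-k\chi\|-\varepsilon k\big)\le C\,d\,R(\varepsilon). \tag{5}$$

The proof is in Section 6.3. The components of the cycle time vector $\chi$ may be different, and no separation between them is required.

By (4), a single run of length
$$N\ge C\Big(\frac{dA}{\varepsilon}+\frac{d\,\ell\,\sigma^2}{\varepsilon^2}\Big)$$
gives $\mathbf E\|y(N)/N-\chi\|\le\varepsilon$. This is consistent with the hardness results of Blondel, Gaubert and Tsitsiklis [5]. Here the formulas are fixed, the error is additive, and the effort is polynomial in $A/\varepsilon$ and $\sigma/\varepsilon$ rather than in their logarithms.

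### 3.2 Delays in open networks

Regard (2) as a network with an unlimited supply of messages. Now let message $k$ arrive at time $U_k=u_1+\dots+u_k$, and let $I$ be a set of entry coordinates. Write $y\vee_I U$ for the vector obtained by replacing $y_i$ with $\max\{y_i,U\}$ for $i\in I$. The open network and its delay are
$$y^\circ(0)=0,\qquad y^\circ(k)=f\big(y^\circ(k-1)\vee_I U_k,\ \tau(k)\big),\qquad D(k)=\big(\max_i y_i^\circ(k)-U_k\big)_+ .$$

**Theorem 3.2** *Let Assumption 2.1 hold. Let the $u_k\ge0$ be independent and identically distributed with variance $\sigma_0^2<\infty$. Suppose $\mathbf Eu_1\ge\max_i\chi_i+\varepsilon$, where $0<\varepsilon\le A+\sigma$. Then*
$$\sup_k\mathbf ED(k)\le C\Big(dA+\frac{d\,\ell\,\sigma^2+\sigma_0^2}{\varepsilon}\Big). \tag{6}$$

The proof is in Section 6.3. For one device, this dependence on the spare capacity $\varepsilon$ is due to Kingman [18]. Baccelli and Foss [4] prove finiteness of delay moments for monotone separable networks. The point of (6) is its explicit dependence on $\varepsilon$ and $d$, which is the same for all formulas (1).

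### 3.3 Sharpness

**Example 3.1** Let $y_1(k)=y_1(k-1)$ and $y_i(k)=y_{i-1}(k-1)+A$ for $i>1$. Then $\chi=0$, while $y_d(N)=(d-1)A$ for $N\ge d$. Hence the term $dA$ in (4) is needed.

**Example 3.2** Consider a balanced line, whose behavior is well known (Glynn and Whitt [12]):
$$y_1(k)=y_1(k-1)+\tau_1(k),\qquad y_i(k)=\max\{y_i(k-1),y_{i-1}(k-1)\}+\tau_i(k).$$
Let $\tau_i(k)=\sigma(1+s_{ik})$ with independent symmetric signs $s_{ik}$, so that $A=\sigma$.

The value $y_d(N)$ is the largest weight of a path that ends in row $d$ and at each step stays in its row or moves to the next one. A path has at most $d$ horizontal segments. Thus $\mathbf Ey_d(N)=\sigma N+O(\sqrt N)$ for fixed $d$. The same holds in each row, so $\chi=\sigma\mathbf 1$.

Let $d$ be even and $N=(t+2)d/2$ with $t\ge1$. Divide time into $d/2$ blocks. In block $b$, spend one step in row $2b-1$, then $t$ steps in the better of rows $2b-1$ and $2b$, then one step in row $2b$.

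The expected weight of a block exceeds $\sigma(t+2)$ by $\sigma\mathbf E|S|/2$, where $S$ is a sum of $2t$ signs. Since
$$\mathbf E|S|\ge(\mathbf ES^2)^{3/2}/(\mathbf ES^4)^{1/2}\ge\sqrt{2t/3},$$
we obtain
$$\mathbf Ey_d(N)-N\chi_d\ge\sigma\sqrt{dN}/6 .$$

Now feed this line with $u_k=\sigma+\varepsilon$, where $\varepsilon\le\sigma/15$. As $y^\circ\ge y$, we have $\mathbf ED(N)\ge\sigma\sqrt{dN}/6-\varepsilon N$. The largest admissible $N\le d\sigma^2/(144\varepsilon^2)$ gives $\mathbf ED(N)\ge d\sigma^2/(250\varepsilon)$.

Thus the stochastic terms in (4) and (6) are sharp up to factors of order $\sqrt\ell$ and $\ell$, respectively.

### 3.4 Approximate steady regimes

A balanced network may have no steady regime at all, since differences of event times can wander like random walks. Both theorems follow from the fact that an approximate steady regime always exists.

**Proposition 3.1** *Let Assumption 2.1 hold, let $0<\varepsilon\le A+\sigma$, and write $R=R(\varepsilon)$. There exist a deterministic $d$-vector $h$, random vectors $P(k)\in[0,CdR]^d$ and random variables $\eta_k\ge0$ such that*
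$$\big\|f\big(P(k-1)+(t-1)h,\ \tau(k)\big)-P(k)-th\big\|\le\eta_k\qquad\text{for all }k\ge1,\ t\ge0, \tag{7}$$
*and*
$$\mathbf E\sup_{k\ge0}\sum_{s=1}^k(\eta_s-\varepsilon)\le CR,\qquad \sup_{k}\ \mathbf E\max_{0\le j\le k}\sum_{s=j+1}^k(\eta_s-\varepsilon)\le CR. \tag{8}$$

The proof is in Section 6.2.

## 4 Optimization of the Cycle Time

Let $\tau(k)=\tau(x,\omega_k)$, where $x\in R^n$ is a decision vector and the $\omega_k$ are independent and identically distributed. Consider the problem
$$\text{minimize}\quad F(x)=\chi_1(x)\quad\text{over }x\in K,$$
where $K$ is convex and compact, with diameter $D_K$. A Lipschitzian deterministic cost can be included by adding it to all delays.

**Assumption 4.1** *On an open convex set containing all points within distance one of $K$, Assumption 2.1 holds with common $A$ and $\sigma$, and*
$$\|\tau(x,\omega)-\tau(x',\omega)\|\le L(\omega)|x-x'|,\qquad \mathbf EL(\omega)^2\le L^2,\quad L>0 .$$

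Put $F^N(x)=\mathbf Ey_1(N;x)/N$. By (3) and (4), the functions $F^N$ and $F$ are $L$-Lipschitzian on this set, and
$$|F^N(x)-F(x)|\le b_N:=C\big(dA/N+\sigma\sqrt{d\ell/N}\big). \tag{9}$$

### 4.1 Loss of generalized differentiability

A function $F$ is *generalized differentiable* on an open set if there is an upper semicontinuous mapping $G$ with nonempty convex compact values such that, at each point $x$,
$$F(x')=F(x)+\langle g,x'-x\rangle+o(|x'-x|)\quad\text{uniformly in }g\in G(x').$$
In that case $G=\{\nabla F\}$ almost everywhere. The class is closed under maxima, minima and expectations (see [7, Section 3.3]). In particular, it contains every $F^N$ when the delays are affine in $x$ with bounded coefficients.

Shapiro and Wardi [23] showed that steady-state functions may have kinks. Kinks are compatible with generalized differentiability. The following behavior is not.

**Proposition 4.1** *There is a network with $d=2$ and bounded delays, affine in $x\in[-1/2,1/2]$, such that $F$ has no right derivative at $0$ and is not generalized differentiable in any neighborhood of $0$.*

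The construction is in Section 6.4. Convergence theorems that assume generalized differentiability therefore do not apply to the cycle time in general.

### 4.2 Mollifier gradients

Averaging converts the uniform estimate (9) into an estimate for gradients. We use it in the manner of Gupal [14] and Ermoliev, Norkin and Wets [8].

Let $\zeta$ be uniform in the unit ball, and put $F_\theta(x)=\mathbf EF(x+\theta\zeta)$ for $0<\theta\le1$. Then $\nabla F_\theta(x)$ belongs to the set
$$\partial_\theta F(x)=\operatorname{conv}\bigcup_{|x'-x|\le\theta}\partial F(x')$$
of Goldstein [13], where $\partial F$ is Clarke's subdifferential.

One run at a randomly perturbed point gives the vector
$$\xi=N^{-1}\nabla y_1(N;\,x+\theta\zeta). \tag{10}$$
It is computed by ordinary perturbation analysis: add the gradients of the delays along any path whose weight equals $y_1(N)$. Ties are harmless with probability one, because two Lipschitz functions have equal gradients almost everywhere on the set where they coincide.

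Choose nonincreasing $\theta_k\in(0,1]$ and positive integers $m_k,N_k$. Let $\xi^k$ be the mean of $m_k$ new independent vectors (10) with $x=x^k$, $\theta=\theta_k$, $N=N_k$. Starting from $x^0\in K$, put
$$x^{k+1}=\Pi_K(x^k-\rho_k\xi^k),\qquad \rho_k=\frac{\theta_k}{2L\sqrt n}. \tag{11}$$
Here $\Pi_K$ is the Euclidean projection onto $K$. The normal cone is denoted by $\mathcal N_K$.

**Theorem 4.1** *Let Assumption 4.1 hold.*

*(a) If $\theta_k=\theta$, $m_k=m$ and $N_k=N$ for all $k$, then*
$$\frac1M\sum_{k=1}^{M}\mathbf E\operatorname{dist}^2\big(0,\partial_\theta F(x^k)+\mathcal N_K(x^k)\big)\le\frac{32\sqrt n\,L^2(D_K+2\theta)}{\theta M}+\frac{18L^2}{m}+\frac{18\,n\,b_N^2}{\theta^2}.$$

*(b) Suppose that*
$$\theta_k\downarrow0,\qquad\sum_k\theta_k=\infty,\qquad\sum_k\Big(\frac{\theta_k}{m_k}+\frac1{\theta_kN_k}\Big)<\infty .$$
*Then almost surely $F(x^k)$ converges, and every cluster point $\bar x$ of $\{x^k\}$ satisfies $0\in\partial F(\bar x)+\mathcal N_K(\bar x)$.*

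The proof is in Section 6.5. Its descent argument is standard (compare Ghadimi, Lan and Zhang [11] and Lin, Zheng and Jordan [20]). The new ingredient is (9).

For $0<\delta\le L$, the right side in (a) is at most $\delta^2$ for suitable
$$M=O\Big(\frac{\sqrt n\,L^2(D_K+\theta)}{\theta\delta^2}\Big),\qquad m=O\Big(\frac{L^2}{\delta^2}\Big),\qquad N=O\Big(1+\frac{dA\sqrt n}{\theta\delta}+\frac{d\,\ell\,\sigma^2n}{\theta^2\delta^2}\Big).$$
The total number $MmN$ of simulated periods is thus polynomial, however close to balance the visited designs are.

## 5 Conclusions

For min-max networks with fixed formulas and independent, identically distributed periods, a sufficient run length can be chosen from the dimension and two moment bounds. One need not locate the bottlenecks or estimate a mixing time. The same data bound the mean delay in terms of the spare capacity. Of the two approaches proposed in [7], averaging extends to the cycle time, while generalized differentiability in general does not.

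We do not know whether the factor $\ell$ can be removed. The simulation effort in Theorem 4.1 is not claimed to be optimal. We also leave open whether, in this generality, perturbation analysis without averaging is consistent at almost every parameter value.

## 6 Appendix

We use two classical inequalities.

**(B)** Let each of $X_1,\dots,X_q$ be the terminal value of a martingale that starts at zero, has increments bounded in absolute value by $b$, and has sum of conditional variances at most $v$. Then
$$\mathbf E\max_i|X_i|\le C\big(\sqrt{v\ln 2q}+b\ln 2q\big).$$
This follows by integration from the bound $\mathbf P(|X_i|\ge u)\le2\exp(-u^2/(2v+2bu))$ of Freedman [9].

**(K)** If $X_1,X_2,\dots$ are independent and identically distributed with negative mean and finite variance, then (Kingman [18])
$$\mathbf E\sup_{k\ge0}(X_1+\dots+X_k)\le\frac{\operatorname{Var}X_1}{2|\mathbf EX_1|}.$$

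### 6.1 Two lemmas

Scalar functions act on vectors componentwise.

**Lemma 6.1** *Let $y'=f(y,\tau)$ and let $\varphi:R\to R$ be nondecreasing. Suppose $\varphi(y'_i+s)=\varphi(y_i')+s$ for all $i$ and all $|s|\le\|\tau\|$. Then $f(\varphi(y),\tau)=\varphi(y')$.*

*Proof.* If $y_{j(e)}+\tau_e\ge y_i'$, then
$$\varphi(y_{j(e)})+\tau_e\ge\varphi(y_i'-\tau_e)+\tau_e=\varphi(y_i').$$
The same implication holds with both inequalities reversed. By (1), some $S\in\mathcal S_i$ consists entirely of elements with $y_{j(e)}+\tau_e\ge y'_i$, and every $S\in\mathcal S_i$ contains an element with $y_{j(e)}+\tau_e\le y'_i$. Both properties therefore pass to $\varphi(y)$ and $\varphi(y_i')$. □

**Lemma 6.2** *Let $g:R^d\times R^{\mathcal E}\to R^d$ satisfy (3). Let the $\xi_k$ be independent and identically distributed with $\mathbf E\|\xi_k\|^2\le\sigma^2$. Let $z(0)$ be deterministic, $z(k)=g(z(k-1),\xi_k)$, and $T=2^\Lambda$. Then there are deterministic vectors $\bar z(k)$ such that*
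$$\mathbf E\max_{k\le T}\|z(k)-\bar z(k)\|\le C_0\,\sigma\sqrt{T\ell},$$
*where $C_0$ is an absolute constant.*

*Proof.* Assume $\sigma>0$. Put $W_s=\|\xi_s\|$ and $M_l=\sigma\sqrt{2^l/\ell}$.

For $1\le k\le T$, let $2^{l(k)}$ be the largest power of two dividing $k$, and put $k^-=k-2^{l(k)}$. Let $G_k$ be the composition, in the order of time, of the truncated maps
$$g\big(\,\cdot\,,\ \xi_s1\{W_s\le M_{l(k)}\}\big),\qquad k^-<s\le k .$$
Define
$$\bar z(0)=z(0),\qquad \bar z(k)=\mathbf EG_k(\bar z(k^-)),\qquad Q_k=\|G_k(\bar z(k^-))-\bar z(k)\|.$$
By (3),
$$\|z(k)-\bar z(k)\|\le\|z(k^-)-\bar z(k^-)\|+Q_k+\sum_{k^-<s\le k}W_s1\{W_s>M_{l(k)}\}.$$

Iterate this inequality along $k,k^-,(k^-)^-,\dots$ down to zero. The intervals used are disjoint, and their levels $l(\cdot)$ strictly increase. For $l<\Lambda$, those of level at most $l$ lie in a single dyadic interval of length $2^{l+1}$. A value $W_s\in(M_l,M_{l+1}]$ is counted only if $s$ belongs to an interval of level at most $l$. Hence
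$$\max_{k\le T}\|z(k)-\bar z(k)\|\le\sum_{l=0}^{\Lambda}\max_{l(k)=l}Q_k+\sum_{l=0}^{\Lambda-1}\max_{I}\sum_{s\in I}W_s1\{M_l<W_s\le M_{l+1}\}+\sum_{s\le T}W_s1\{W_s>M_\Lambda\}, \tag{12}$$
where $I$ runs over the dyadic subintervals of $(0,T]$ of length $2^{l+1}$.

Let $l(k)=l$, and reveal the variables of $G_k$ one at a time. By (3), each martingale increment of a coordinate of $G_k(\bar z(k^-))$ is bounded by the norm of the corresponding truncated variable plus the mean of that norm. So the increment is at most $2M_l$, and its conditional variance is at most $4\sigma^2$.

At level $l$ there are at most $q=d\,2^{\Lambda-l}$ such martingales, and $\ln2q\le\ell(1+\Lambda-l)$. Thus (B) gives
$$\mathbf E\max_{l(k)=l}Q_k\le C(1+\Lambda-l)\,\sigma\sqrt{2^l\ell}. \tag{13}$$

In the second sum of (12), the summands at level $l$ are independent and bounded by $M_{l+1}$. Their variances are at most $\sigma^2$ and their means are at most $\sigma^2/M_l$. The sum over one interval therefore has mean at most $2\sigma\sqrt{2^l\ell}$. After centering, (B) shows that this level also obeys the bound (13).

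The last sum in (12) has mean at most $T\sigma^2/M_\Lambda=\sigma\sqrt{T\ell}$. Since $\sum_{j\ge0}(1+j)2^{-j/2}<\infty$, the lemma follows. □

### 6.2 Proof of Proposition 3.1

Since $\varepsilon\le A+\sigma$, either $A\ge\varepsilon/2$ or $\sigma\ge\varepsilon/2$. Consequently
$$\varepsilon\le4R,\qquad\sigma\le\sqrt{\varepsilon R}\le2R. \tag{14}$$
Put $C_1=\max\{40C_0,4\}$, and fix an absolute constant $\kappa\ge8$ with $28C_1(1+\sqrt{2\kappa})\le\kappa$. Let $T$ be the power of two with $\kappa R\le\varepsilon T<2\kappa R$. By (14), $T\ge2$. Put
$$r=C_1\big(A+\sigma\sqrt{T\ell}\,\big),\qquad\alpha=\frac1T,\qquad\beta=\frac{\alpha}{4d}.$$
As $\sigma^2T\ell\le2\kappa R^2$, we have
$$28r\le\kappa R\le\varepsilon T\le2\kappa R. \tag{15}$$

*Step 1. An equation with two discount rates.* Extend $\tau(k)$ to an independent, identically distributed sequence indexed by all integers. We seek a stationary process satisfying
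$$V(k)=f\big((1-\alpha)V(k-1)+(\alpha-\beta)w,\ \tau(k)\big),\qquad w=\mathbf EV(0). \tag{16}$$

Consider integrable vectors $V(0)$ that are functions of $(\tau(s))_{s\le0}$, and define $V(k)$ by shifting the sequence. The right side of (16) at $k=0$ defines an operator on this space. By (3), it is a contraction with factor $1-\beta$ in the norm $\mathbf E\|\cdot\|$. So a solution exists.

This solution satisfies $\mathbf E\|V(0)\|\le(1-\beta)\mathbf E\|V(0)\|+A+\sigma$. Hence
$$\beta\|w\|\le A+\sigma\le r. \tag{17}$$

*Step 2. Trajectories from $w$ stay near $w$.* Put
$$g(y,\tau)=f\big((1-\alpha)y+(\alpha-\beta)w,\ \tau\big),$$
and let $z(0)=w$, $z(k)=g(z(k-1),\tau(k))$. Apply Lemma 6.2 to the map $(y,\xi)\mapsto g(y,a+\xi)$ with $\xi_k=\tau(k)-a$. Write $e_0=C_0\sigma\sqrt{T\ell}$ and $e_1=\mathbf E\|V(0)-w\|$.

Since $\|z(k)-V(k)\|\le(1-\alpha)^k\|w-V(0)\|$, we have for $k\le T$
$$\|w-\bar z(k)\|\le\mathbf E\|V(k)-\bar z(k)\|\le(1-\alpha)^ke_1+e_0 .$$
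Stationarity and $(1-\alpha)^T\le3/8$ give
$$e_1=\mathbf E\|V(T)-w\|\le2\big(\tfrac38e_1+e_0\big),$$
that is, $e_1\le8e_0$. Therefore
$$\mathbf E\max_{k\le T}\|z(k)-w\|\le10e_0\le r/4 .$$
Also, since $A\le r/2$,
$$\mathbf P\Big(\max_{1\le k\le T}\|\tau(k)\|>r\Big)\le4T\sigma^2/r^2\le1/4 .$$

Call a pair $(y,\tau)$ *regular* if
$$\|y-w\|\le r,\qquad\|\tau\|\le r,\qquad\|g(y,\tau)-w\|\le r.$$
We have shown that, with probability at least $1/2$, all pairs $(z(k-1),\tau(k))$, $1\le k\le T$, are regular. In particular, $(w,\tau^*)$ is regular for some deterministic $\tau^*$.

*Step 3. Restarts.* Let $X(0)=w$. If $(X(k-1),\tau(k))$ is regular and $T$ does not divide $k$, put $X(k)=g(X(k-1),\tau(k))$. Otherwise put $X(k)=w$ and call $k$ a *restart*. Then $\|X(k)-w\|\le r$ for all $k$.

The blocks $(b-1)T<k\le bT$ evolve independently and have the same law. Let $\nu$ be the number of irregular pairs in one block. At the beginning of the block, and after each irregular pair, the process is at $w$ and the future delays are independent of the past. By Step 2, with conditional probability at least $1/2$ the block has no further irregular pair. Hence
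$$\mathbf P(\nu\ge j)\le2^{-j},\qquad\mathbf E\nu^2\le3. \tag{18}$$

*Step 4. Shortening the gaps.* Let $J=\bigcup_i[w_i-2r,\,w_i+2r]$, and let $\varphi(s)$ be the Lebesgue measure of $J\cap(-\infty,s]$. Both $\varphi(s)$ and $s-\varphi(s)$ are nondecreasing, and $0\le\varphi\le4dr$. Define
$$h=\beta\big(w-\varphi(w)\big),\qquad P(k)=\varphi(X(k)),\qquad\varphi_t(s)=\varphi(s)+t\beta\big(s-\varphi(s)\big).$$
By (15), $P(k)\in[0,CdR]^d$. For $t\ge0$ the function $\varphi_t$ is nondecreasing, and
$$\varphi_t(y)=y-w+\varphi(w)+th\qquad\text{whenever }\|y-w\|\le2r. \tag{19}$$

Let $(y,\tau)$ be regular. Put $q=(1-\alpha)y+(\alpha-\beta)w$ and $y'=f(q,\tau)=g(y,\tau)$. Since $\|y'-w\|\le r$ and $\|\tau\|\le r$, Lemma 6.1 applies to $\varphi_t$ and gives
$$f(\varphi_t(q),\tau)=\varphi_t(y')=\varphi(y')+th .$$
By (17), $\|q-w\|\le2r$. Thus (19) yields
$$\varphi_t(q)-\big[\varphi(y)+(t-1)h\big]=q-y+h=-\alpha(y-w)-\beta\varphi(w).$$
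This vector has norm at most $\alpha r+4\beta dr=2r/T$. Therefore, for every regular pair and every $t\ge0$,
$$\big\|f\big(\varphi(y)+(t-1)h,\ \tau\big)-\varphi(g(y,\tau))-th\big\|\le2r/T. \tag{20}$$
This bounds the left side of (7) when $k$ is not a restart.

At a restart, begin with (20) for the pair $(w,\tau^*)$. Replace the input $\varphi(w)$ by $P(k-1)$, the delay $\tau^*$ by $\tau(k)$, and the output $\varphi(g(w,\tau^*))$ by $P(k)=\varphi(w)$. These changes cost at most $r$, $r+\|\tau(k)\|$ and $r$, respectively. Hence (7) holds for all $k$ with
$$\eta_k=2r/T+4r\cdot1\{k\text{ is a restart}\}+(\|\tau(k)\|-r)_+ .$$

*Step 5. Accumulated errors.* Let $Z_b$ be the sum of the $\eta_k$ over block $b$. The $Z_b$ are independent and identically distributed, and
$$Z_1\le6r+4r\nu+\sum_{k=1}^T(\|\tau(k)\|-r)_+ .$$
With $W=\|\tau(k)-a\|$, each term of the last sum is at most $(W-r/2)_+\le\min\{W,W^2/(2r)\}$. By independence, this sum has $L^2$-norm at most $T\sigma^2/(2r)+\sigma\sqrt T\le r$. Together with (18), this gives $\mathbf EZ_1^2\le(14r)^2$.

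By (15), $\mathbf EZ_1-\varepsilon T\le-14r$. So (K) gives
$$\mathbf E\sup_{b\ge0}\sum_{c=1}^b(Z_c-\varepsilon T)\le7r. \tag{21}$$
If $j<k$, with $j+1$ in block $b'$ and $k$ in block $b$, then
$$\sum_{s=j+1}^k(\eta_s-\varepsilon)\le\sum_{c=b'}^{b}(Z_c-\varepsilon T)+2\varepsilon T .$$
Taking $j=0$ and using (15) and (21), we obtain the first bound in (8). For fixed $k$, apply (21) to the reversed sequence $Z_b,\dots,Z_1$. This gives the second bound. □

### 6.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* The case $A+\sigma=0$ is trivial. Otherwise take $0<\varepsilon\le A+\sigma$, and let $h_\varepsilon$ be the vector of Proposition 3.1. By (3) and (7) with $t=k$,
$$\|y(k)-P(k)-kh_\varepsilon\|\le\|y(k-1)-P(k-1)-(k-1)h_\varepsilon\|+\eta_k .$$
Summing, and using (8) and the bound on $P$, we get
$$\mathbf E\sup_k\big(\|y(k)-kh_\varepsilon\|-\varepsilon k\big)\le CdR(\varepsilon). \tag{22}$$

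In particular, $\limsup_k\|y(k)/k-h_\varepsilon\|\le\varepsilon$ almost surely. It follows that $\|h_\varepsilon-h_{\varepsilon'}\|\le\varepsilon+\varepsilon'$. So $h_\varepsilon$ has a limit $\chi$ as $\varepsilon\downarrow0$, and
$$\|h_\varepsilon-\chi\|\le\varepsilon,\qquad y(k)/k\to\chi\quad\text{a.s.} \tag{23}$$
Now (22) and (23), applied with $\varepsilon/2$, give (5).

To obtain (4), put $\varepsilon=\sigma\sqrt{d\ell/N}$. If $0<\varepsilon\le A+\sigma$, then (5) bounds the left side of (4) by $\varepsilon N+CdR(\varepsilon)$, as required. If $\varepsilon>A+\sigma$, use $\|y(k)\|\le\sum_{s\le k}\|\tau(s)\|$. This gives $\|\chi\|\le A+\sigma$ and bounds the left side by $2N(A+\sigma)\le2\varepsilon N$. If $\sigma=0$, let $\varepsilon\downarrow0$ in (5). □

*Proof of Theorem 3.2.* Apply Proposition 3.1 with $\varepsilon/4$, and put $h^*=\max_ih_i$. By (23), $h^*\le\max_i\chi_i+\varepsilon/4$. Monotonicity and (7) with $t=0$ give
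$$f(P(k-1),\tau(k))\le f(P(k-1)-h,\tau(k))+h^*\mathbf 1\le P(k)+(h^*+\eta_k)\mathbf 1 .$$

Put $\mu_k=\max_i(y_i^\circ(k)-P_i(k))$. Since $P\ge0$, we have $\mu_0\le0\le U_1$ and
$$y^\circ(k-1)\vee_IU_k\le P(k-1)+\max\{\mu_{k-1},U_k\}\mathbf 1 .$$
Hence $\mu_k\le\max\{\mu_{k-1},U_k\}+h^*+\eta_k$. Iteration gives
$$\mu_k-U_k\le h^*+\frac\varepsilon4+\max_{0\le j\le k}\sum_{s=j+1}^k\Big(\eta_s-\frac\varepsilon4\Big)+\max_{0\le j\le k}\sum_{s=j+1}^k\Big(h^*+\frac\varepsilon4-u_s\Big).$$

Both maxima are nonnegative. The first has mean at most $CR(\varepsilon)$ by (8). The summands of the second have mean at most $-\varepsilon/2$, so (K) bounds its mean by $\sigma_0^2/\varepsilon$. By (14) and (23), $|h^*|+\varepsilon/4\le A+\sigma+\varepsilon/2\le CR(\varepsilon)$. Finally, $\max_iy_i^\circ(k)\le\mu_k+CdR(\varepsilon)$, and (6) follows. □

### 6.4 Proof of Proposition 4.1

Put $q=1/14$, $p_j=(1-q)q^{j-1}$ and $r_j=q^{2j}$ for $j\ge1$. Let the $J_k$ be independent with $\mathbf P(J_k=j)=p_j$. Set $(\lambda_k,\lambda'_k)=(r_{J_k},1)$ if $J_k$ is even, and $(\lambda_k,\lambda'_k)=(1,r_{J_k})$ if $J_k$ is odd. Consider
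$$y_1(k)=\max\{y_1(k-1),\ y_2(k-1)+x-\lambda_k\},$$
$$y_2(k)=\min\{y_2(k-1)+x,\ y_1(k-1)+\lambda'_k\}.$$
Adding $2$ to all delays would make them positive and would only add $2$ to $F$.

Let $0\le x\le1/2$ and $Z_k=y_2(k-1)-y_1(k-1)+x$. By induction, $0\le Z_k\le1$ and
$$y_2(k)-y_1(k)=\min\{Z_k,r_{J_k}\},\qquad y_1(k)-y_1(k-1)=(Z_k-r_{J_k})_+\,1\{J_k\text{ even}\}.$$
In particular, $F(0)=0$. Put $c_j(k)=p_j\mathbf E(Z_k-r_j)_+$. Since $J_k$ is independent of $Z_k$,
$$\frac1N\sum_{k=1}^N\sum_{j\ge1}c_j(k)\to x,\qquad\frac1N\sum_{k=1}^N\sum_{j\text{ even}}c_j(k)\to F(x). \tag{24}$$

Now take $x=x_m:=p_mr_m$. The difference $y_2-y_1$ is at most $r_m$ at time zero and whenever $J_k=m$. It grows by at most $x$ in each period. Hence $Z_k$ is stochastically dominated by $r_m+x\Gamma$, where $\Gamma$ is geometric with mean $1/p_m$. This gives $\mathbf EZ_k\le2r_m$ and $\mathbf EZ_k^2\le5r_m^2$.

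Using $(z-r)_+\le\min\{z,z^2/(4r)\}$ for $z\ge0$, we obtain
$$\sum_{j\ne m}c_j(k)\le2r_m\sum_{j>m}p_j+\frac54r_m^2\sum_{j<m}\frac{p_j}{r_j}\le\Big(2+\frac54\Big)\frac{q}{1-q}\,x_m=\frac{x_m}4 .$$
By (24), $F(x_m)/x_m\ge3/4$ for even $m$, and $F(x_m)/x_m\le1/4$ for odd $m$. So there is no right derivative at zero.

Suppose $F$ were generalized differentiable near zero. The expansion at zero would give $xF'(x)-F(x)=o(x)$ as $x\downarrow0$ outside a null set. Thus $(F(x)/x)'=o(1/x)$ outside that set. Since $x_{m+1}/x_m=q^3$ is constant, integration over $[x_{m+1},x_m]$ would give
$$F(x_m)/x_m-F(x_{m+1})/x_{m+1}\to0 .$$
But these differences are at least $1/2$ in absolute value. □

### 6.5 Proof of Theorem 4.1

For a continuous function $H$, its average over the ball satisfies
$$\nabla H_\theta(x)=\frac n\theta\,\mathbf E[H(x+\theta u)\,u],$$
where $u$ is uniform on the unit sphere. As $\mathbf E|\langle u,v\rangle|\le|v|/\sqrt n$, we have $|\nabla H_\theta(x)|\le\sqrt n\,\sup|H|/\theta$, with the supremum taken over the ball of radius $\theta$ about $x$.

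Applied to differences of translates of $F$, this shows that $\nabla F_\theta$ is Lipschitzian on $K$ with constant $L\sqrt n/\theta$. Applied to $F^N-F$, it gives, by (9),
$$|\nabla(F^N)_\theta(x)-\nabla F_\theta(x)|\le\sqrt n\,b_N/\theta .$$
The vector (10) has mean $\nabla(F^N)_\theta(x)$ and second moment at most $L^2$. Therefore the errors $\Delta^k=\xi^k-\nabla F_{\theta_k}(x^k)$ satisfy
$$\mathbf E|\Delta^k|^2\le L^2/m_k+n\,b_{N_k}^2/\theta_k^2. \tag{25}$$

Put $s^k=(x^{k+1}-x^k)/\rho_k$. The projection in (11) gives $-\xi^k-s^k\in\mathcal N_K(x^{k+1})$ and $\langle\xi^k,s^k\rangle\le-|s^k|^2$. The Lipschitz constant of $\nabla F_{\theta_k}$ is $1/(2\rho_k)$. Hence
$$\operatorname{dist}\big(0,\partial_{\theta_k}F(x^{k+1})+\mathcal N_K(x^{k+1})\big)\le q_k:=2|s^k|+|\Delta^k| \tag{26}$$
and
$$F_{\theta_k}(x^{k+1})\le F_{\theta_k}(x^k)+\rho_k\langle\xi^k-\Delta^k,s^k\rangle+\tfrac14\rho_k|s^k|^2\le F_{\theta_k}(x^k)-\tfrac12\rho_k|s^k|^2+\rho_k|\Delta^k|^2 .$$

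Let $\Phi_k=F_{\theta_k}(x^k)+L\theta_k$. Since $|F_\theta-F_{\theta'}|\le L|\theta-\theta'|$,
$$\Phi_{k+1}\le\Phi_k-\tfrac12\rho_k|s^k|^2+\rho_k|\Delta^k|^2. \tag{27}$$
Also $\Phi_0-\Phi_M\le L(D_K+2\theta_0)$ and $q_k^2\le8|s^k|^2+2|\Delta^k|^2$. Summation gives
$$\sum_{k<M}\rho_kq_k^2\le16L(D_K+2\theta_0)+18\sum_{k<M}\rho_k|\Delta^k|^2. \tag{28}$$
Statement (a) follows from (25), (26) and (28).

Under the conditions of (b), the estimate (25) and $b_N^2=O(1/N)$ give $\sum_k\rho_k|\Delta^k|^2<\infty$ almost surely. Fix such a realization. By (27), the bounded sequence $\Phi_k$ converges, and hence so does $F(x^k)$. By (28), $\sum_k\rho_kq_k^2<\infty$.

Suppose a cluster point $\bar x$ is not stationary. The mapping $\partial F$ is upper semicontinuous with convex compact values, and $\mathcal N_K$ has closed graph. So by (26) there are $c,r>0$ such that $q_k\ge c$ for all large $k$ with $|x^{k+1}-\bar x|\le2r$. Over these indices,
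$$\sum\rho_k<\infty,\qquad\sum|x^{k+1}-x^k|\le c^{-1}\sum\rho_kq_k^2<\infty .$$

Since the sum of all the $\rho_k$ is infinite, the sequence lies outside the ball of radius $2r$ about $\bar x$ infinitely often. It also enters the ball of radius $r$ infinitely often. Each such inward passage contains steps that end in the larger ball and have total length at least $r$. This contradicts the finiteness of the second sum. □
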